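# No Dense Class of Automata Is Learnable from Equivalence Queries with Tractable Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin [2] proved that deterministic finite automata cannot be learned from polynomially many equivalence queries of polynomial size, when the queries are themselves automata. Her proof leaves open that most automata are easy, or that a richer language for the queries removes the difficulty. We treat both possibilities at once. Take any class that contains a fraction $\exp(-n^{1-\epsilon})$ of the $n$-state automata, each with at least $n/10$ reachable states. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it cannot be learned with any kind of hypothesis whose inclusion in a regular set can be tested efficiently. This assumption is necessary. For context-free hypotheses no assumption is needed, and the fraction may be as small as $\exp(-n/\mathrm{polylog}\,n)$, although some class of density $\exp(-O(n))$ is learnable. The proofs rest on a simulation theorem: under one fixed encoding of the input, such a class contains a copy of every small automaton.

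## 1 Two Ways Out

The alphabet is $\Sigma=\{0,1\}$, and $\log$ is to base 2. Let $\mathcal D_n$ be the set of deterministic finite acceptors (dfas) with states $Q=\{1,\dots,n\}$ and start state 1. It has $(2n^2)^n$ members.

A *hypothesis class* assigns a language $L(h)$ to each of a set of nonempty descriptions $h$. A learner trying to identify a target dfa $M$ submits a hypothesis $h$ as an *equivalence query*. It is told "yes" if $L(h)=L(M)$. Otherwise it receives a *counterexample*, an arbitrary string on which the two languages differ. A *strategy* is any rule, computable or not, that keeps choosing hypotheses from the replies so far until it hears "yes".

**Definition 1** *A strategy has cost at most $q$ at length $m$ on a class $\mathcal C$ if, for every target in $\mathcal C$ and every choice of counterexamples, the queries made before the first counterexample longer than $m$ have total length at most $q$. A family of classes $\mathcal C_n\subseteq\mathcal D_n$ is learnable with a hypothesis class $\mathcal H$ if there are a polynomial $p$ and, for each $n$, a strategy using $\mathcal H$ that always reaches "yes" on $\mathcal C_n$ and has cost at most $p(n,m)$ at every length $m$.*

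A polynomial-time algorithm in the sense of Definition 2 of [2] gives such a strategy, once its output is submitted as a last query. Angluin's theorem says that $\mathcal D_n$ is not learnable with dfas. There are two natural ways to try to escape it.

The first is to change the hypotheses. Majority votes of dfas suffice, by the method of [5], but it is intractable to compare such a vote with a dfa. One would like hypotheses that are strong enough for learning and can still be checked.

**Definition 2** *A hypothesis class is tractable if there are polynomial-size circuits that, given a hypothesis $h$ and a dfa $M$, decide whether $L(h)\subseteq L(M)$.*

Examples are nondeterministic automata, regular expressions, context-free grammars (cfgs), tree-adjoining grammars, and supports of weighted automata over the rationals. In each case one intersects with the complement of $L(M)$ and tests emptiness.

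The second way out is to give up on some targets. The hard family in [2] has only $2^{O(\sqrt n\log n)}$ languages, and typical automata are known to be easy in other models of learning [7, 11].

**Definition 3** *The density of $\mathcal C\subseteq\mathcal D_n$ is $|\mathcal C|/|\mathcal D_n|$. The class $\mathcal C$ is full if each member has at least $n/10$ reachable states. A family $(\mathcal C_n)$ is dense if, for some $0<\epsilon<1$ and all large $n$, the class $\mathcal C_n$ is full and has density at least $\exp(-n^{1-\epsilon})$.*

Almost all members of $\mathcal D_n$ have about $0.797n$ reachable states [6]. Some condition like fullness is needed, since the dfas that never leave their start state already have density $n^{-2}$.

Our main result is that the two ways out fail even in combination.

**Theorem 4** *Let $(\mathcal C_n)$ be any dense family. It is learnable with some tractable hypothesis class if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

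For grammars, and hence for deterministic and nondeterministic automata, there is an unconditional bound.

**Theorem 5** *There is a constant $c>0$ such that the following holds for all large $n$. Let $\log^3 n\le k\le n^{1/201}$, and let $\mathcal C\subseteq\mathcal D_n$ be full with density at least $\exp(-n/k^{200})$. Then no strategy using cfgs has cost at most $2^{c\sqrt k}$ at length $n^2$ on $\mathcal C$.*

In particular, full classes of density $\exp(-n/\log^{601}n)$ are not learnable with cfgs. Section 5 gives learnable full classes of density $\exp(-O(n))$, so the exponent is best possible up to a polylogarithmic factor.

Both theorems use the following structural result. A *code* consists of strings $\alpha,u_0,u_1,\omega$, where $u_0$ and $u_1$ are distinct and of equal length. It maps $x=x_1\cdots x_l$ to

$$\gamma(x)=\alpha\,u_{x_1}\cdots u_{x_l}\,\omega .$$

**Theorem 6** *Let $n$ be large, let $\log n\le k\le n^{1/201}$, and let $\mathcal C\subseteq\mathcal D_n$ be full with density at least $\exp(-n/k^{200})$. There is a code $\gamma$, with strings of length at most $2n$, such that for every $A\in\mathcal D_k$ some $M\in\mathcal C$ satisfies*

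$$\gamma(x)\in L(M)\iff x\in L(A)\qquad\text{for all }x\in\Sigma^*.$$

The code is chosen before $A$, so it tells a learner nothing about $A$.

The closest earlier results are these. The lower bound for cfgs in [2] uses targets that have no small dfas, so it does not decide whether grammars help to learn automata. Angluin, Eisenstat, Kontorovich and Reyzin [3] embed parity functions in uniformly random dfas and deduce a lower bound for statistical queries. The idea of hiding a hard family inside a typical automaton is theirs. Theorem 6 embeds all small automata, in an arbitrary class that may be an exponentially small part of $\mathcal D_n$.

On the positive side, Cheng [7] learns random dfas in polynomial time from uniformly random examples. Braverman et al. [4] show that few equivalence queries suffice when the choice of counterexample treats target and hypothesis symmetrically. Neither result covers arbitrary counterexamples.

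Sections 2 and 3 derive Theorems 4 and 5 from Theorem 6, which is proved in Section 4.

## 2 Equivalence Queries and Tractable Hypotheses

We first isolate the adversary of [2]. A *test family* of length $m$ and error $\theta$ is a nonempty finite list of dfas with at most $2m+2$ states, together with sets $I,F\subseteq\Sigma^m$. Every dfa on the list must accept all of $I$, and each string of $F$ may be accepted by at most a fraction $\theta$ of the list.

**Lemma 7** *Fix a test family and a map $\gamma$ from $\Sigma^m$ to strings of length at most $m'$. Suppose that for each $A$ on the list there is an $M_A\in\mathcal C$ that accepts $\gamma(x)$ exactly when $A$ accepts $x$, for all $x\in\Sigma^m$. If a strategy has cost at most $q<1/\theta$ at length $m'$ on $\mathcal C$, then some hypothesis $h$ of length at most $q$ satisfies*

$$\gamma(I)\subseteq L(h)\quad\text{and}\quad\gamma(F)\cap L(h)=\emptyset .$$

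*Proof.* Suppose there is no such $h$. Then every query of length at most $q$ can be answered by a string of $\gamma(I)$ that it rejects or a string of $\gamma(F)$ that it accepts. An answer of the first kind is correct for every $M_A$. An answer of the second kind is correct for all but a fraction $\theta$ of them.

After any $j\le q$ answers, the exchange is therefore a legal unfinished run for some $M_A$. The strategy must make another query, and the total length must remain at most $q$. By induction it makes more than $q$ queries of total length at most $q$, which is impossible. Q.E.D.

We now choose a test family for which the hypothesis of Lemma 7 encodes satisfiability. The device of one indicator bit for each possible clause comes from lower bounds in knowledge compilation [14].

Take $v$ Boolean variables, and number the $T=(2v)^3$ ordered clauses of three literals. A string $f\in\Sigma^T$ describes the formula consisting of the clauses $i$ with $f_i=1$. A *block* is a string $fx$ with $f\in\Sigma^T$ and $x\in\Sigma^v$. It *passes test $i$* if $f_i=0$ or $x$ satisfies clause $i$. Thus it passes all tests exactly when $x$ satisfies $f$.

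Let $r=Tv$ and $m=r(T+v)$. For each sequence $(i_1,\dots,i_r)$ of tests, put on the list a dfa that accepts a string of $r$ blocks exactly when block $j$ passes test $i_j$ for every $j$. This dfa needs a rejecting sink and two states per position, recording whether the current test has been passed. So $2m+2$ states suffice.

Let $I$ contain the strings in which every block passes every test. Let $F$ contain those in which every block fails some test. This is a test family with error

$$(1-1/T)^r\le e^{-v}.$$

*Proof of Theorem 4.*

Suppose $(\mathcal C_n)$ is learnable with a tractable class, with polynomial $p$. For large $v$, take the test family above, and set $k=2m+2$ and $n=k^{\lceil 201/\epsilon\rceil}$. Then $\log n\le k\le n^{1/201}$ and $n^{1-\epsilon}\le n/k^{200}$, so Theorem 6 supplies a code $\gamma$ for $\mathcal C_n$. Strings in $\gamma(\Sigma^m)$ have length at most $2n(m+2)\le n^2$. Since $p(n,n^2)$ is polynomial in $v$, it is less than $e^v$. Lemma 7 gives a hypothesis $h$ of length polynomial in $v$ that contains $\gamma(I)$ and avoids $\gamma(F)$.

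For a formula $f$, let

$$P_f=\{fx^1fx^2\cdots fx^r : x^1,\dots,x^r\in\Sigma^v\}.$$

If $f$ is satisfiable then $P_f$ meets $I$. If not, then $P_f\subseteq F$. Hence $f$ is unsatisfiable exactly when $L(h)$ is contained in the complement of $\gamma(P_f)$. Because $u_0$ and $u_1$ are distinct and of equal length, a dfa for this complement can be built from $f$ and the code in polynomial time. Neither $h$ nor the code depends on $f$. Taking them as advice, we obtain polynomial-size circuits for 3-satisfiability.

Conversely, suppose $\mathrm{NP}\subseteq\mathrm{P/poly}$. Let a hypothesis be a list of dfas with a number $m$ in unary. On strings of length at most $m$ it follows the majority of the list, and on longer strings it follows the first member. Inclusion in the language of a dfa is in coNP for the short strings and in P for the long ones. So this class is tractable.

The strategy is the sampled majority vote of [5]. Let $V$ be the set of members of $\mathcal D_n$ consistent with the replies so far, and let $m$ be the length of the longest counterexample, initially 0. By Hoeffding's inequality and a union bound, there is a list of $O(m+1)$ members of $V$ whose majority agrees with that of $V$ on each string of length at most $m$ where three quarters of $V$ agree. Submit this list.

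Every counterexample removes a member of $V$, so the run ends. Every counterexample also either increases $m$ or removes a quarter of $V$. At each moment, therefore, $O(n\log n+m)$ queries have been made, each of length polynomial in $n$ and $m$. Q.E.D.

For the family $(\mathcal D_n)$ itself we may take $\gamma$ to be the identity. Then the proof only needs to decide whether $h$ accepts some completion of a partly specified string. In that case it also covers hypotheses such as read-once branching programs with arbitrary variable orders.

## 3 Equivalence Queries and CFGs

We use a variant of the family in Section 2 of [2], with three copies of each string in place of two. Let $m=3\ell^2$. Divide the $m$ positions into $\ell$ blocks, and each block into three *segments* of length $\ell$. A *triple* consists of the $i$th positions of the three segments of one block, so there are $\ell^2$ triples.

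For each choice of one triple from every block, put on the list a dfa that accepts the strings of length $m$ that are constant on each chosen triple. Again $2m+2$ states suffice. Let $I$ contain the $2^{\ell^2}$ strings that are constant on every triple. Let $F$ contain the strings that are nonconstant on at least a third of the triples.

The fraction of the list that accepts a string is the product, over the blocks, of the fraction of constant triples in the block. By the inequality of arithmetic and geometric means, this test family has error $(2/3)^\ell$.

The next proof exchanges pieces of parse trees, as in Section 4 of [2], but it exchanges all of them at once and at random.

**Lemma 8** *Let $\ell$ be large, and let $G$ be a cfg in Chomsky normal form with $S\le2^{\ell/100}$ nonterminals. If $I\subseteq L(G)$, then $L(G)$ meets $F$.*

*Proof.* Fix a parse tree for each string of $I$. Regard it as a binary tree whose leaves are the nodes that produce single letters. Mark the first leaf of each segment. The *spine* consists of the marked leaves and their ancestors, and a *fork* is a node with both children in the spine. There are $3\ell-1$ forks. Deleting the edges from forks to their children splits the spine into $6\ell-1$ descending paths.

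A path from a node labelled $X$ to a node labelled $Y$, with the subtrees hanging from it above its last node, is a derivation $X\Rightarrow^* wYw'$. Call this a *piece*. Also call the production at each marked leaf a piece. Each letter of the string is produced in exactly one piece. The strings $w$ and $w'$ occupy intervals with no marked position, and each such interval lies within one segment. Thus a piece produces letters in at most two segments.

The *skeleton* of a tree lists, for each path, the nonterminals at its two ends and the intervals they span. There are at most $(Sm^2)^{12\ell}$ skeletons. So some set $J\subseteq I$ with a common skeleton satisfies

$$\log|J|\ge\ell^2-12\ell\log(Sm^2)\ge0.87\,\ell^2 .$$

For each piece of this skeleton independently, choose a uniformly random member of $J$ and take that piece from its tree. The skeleton fixes the productions at the forks, so the chosen pieces form a parse tree of $G$, with a yield of length $m$.

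Consider a triple, and let $p$ be the fraction of $J$ having the letter 1 on it. The triple meets three segments, so two of its positions lie in different pieces. The letters there are independent, and differ with probability $2p(1-p)$. The binary entropy function satisfies $H(p)\le2\sqrt{p(1-p)}$, so this probability is at least $H(p)^2/2$.

By subadditivity of entropy, the mean of $H(p)$ over all triples is at least $0.87$. The expected fraction of nonconstant triples is therefore at least $0.87^2/2>1/3$. Some outcome lies in $F$. Q.E.D.

*Proof of Theorem 5.*

Let $\ell$ be the largest integer with $6\ell^2+2\le k$, and let $\gamma$ be the code from Theorem 6. Strings in $\gamma(\Sigma^m)$ again have length at most $n^2$. Suppose a strategy has cost at most $q=2^{c\sqrt k}$ at that length. For small $c$ we have $q<(3/2)^\ell$. By Lemma 7, some cfg $G$ of length at most $q$ generates all of $\gamma(I)$ and none of $\gamma(F)$.

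A finite transducer with $O(n)$ states decodes $\gamma$. The standard product of a grammar with a transducer gives a grammar in Chomsky normal form for $\gamma^{-1}(L(G))$, with $(qn)^{O(1)}$ nonterminals. Since $\log n\le k^{1/3}$, this number is at most $2^{\ell/100}$ when $c$ is small and $n$ is large. The new grammar generates all of $I$ and none of $F$, contrary to Lemma 8. Q.E.D.

With $\gamma$ the identity, the same lemmas show that cfgs need cost $2^{\Omega(\sqrt m)}$ at length $m$ on $\mathcal D_n$, where $n=2m+2$. Plain dfas nearly achieve this. Let $a$ be the least odd integer above $\sqrt{m/\log n}$, and let $\theta=2^{-2-2(m+2)/a}$. Sample $a$ dfas consistent with the replies so far. On a given string, their majority gives an answer shared by less than a fraction $\theta$ of the consistent dfas with probability at most $2^a\theta^{a/2}=2^{-m-2}$. So some sample does this on no string of length at most $m$.

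The majority of that sample is a dfa with $n^a$ states, and every counterexample of length at most $m$ removes at least a fraction $\theta$ of the candidates. The total cost is $2^{O(\sqrt{m\log m})}$. A similar square-root bound for DNF formulas appears in [8].

## 4 Dense Classes and Simulation

This section proves Theorem 6. We rewire a few transitions of a random dfa so that it runs a small programmable machine. The input strings that drive the machine are independent of its program. We then replace the rewired dfa by the nearest member of $\mathcal C$. This changes many transitions, but it is unlikely to change one that the machine uses.

A *random dfa* is a uniform member of $\mathcal D_n$. For a state or tuple of states $x$ and a string $w$, we write $x\cdot w$ for the result of reading $w$ from each coordinate. Total variation distance is written $\|\mu-\nu\|$.

### 4.1 Walks in a random dfa

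A *pattern* is a finite directed graph with edges labelled by letters, such that no two edges leaving a vertex have the same label. A *copy* of a pattern in a dfa is a map $\varphi$ from vertices to states with $\varphi(a)\cdot b=\varphi(a')$ for each edge from $a$ to $a'$ labelled $b$. A copy need not be injective.

A *forest* is a pattern made of disjoint rooted trees, with edges directed away from the roots. Each choice of images for the roots extends to exactly one copy. The *random copy* of a forest is obtained by choosing a random dfa and independent uniform images for the roots.

**Lemma 9** *Let $\varphi$ be the random copy of a forest with $N$ vertices.*

*(a) It equals any given injective map with probability $n^{-N}$, and it is injective with probability at least $1-N^2/n$.*

*(b) Take three pairs of vertices such that identifying the vertices within each pair lowers the number of components by three. Then $\varphi$ is constant on each of the three pairs with probability at most $(N^2/n)^3$.*

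*Proof.* Reveal $\varphi$ one vertex at a time, parents before children. Call a vertex *free* if it is a root, or if its image is given by a transition not yet inspected. The image of a free vertex is uniform given the past. As long as the images are distinct, every vertex is free. This gives (a).

A *coincidence* is a free vertex whose image has appeared before. Each vertex is a coincidence with conditional probability at most $N/n$. So three or more coincidences occur with probability at most $N^3(N/n)^3$.

Consider the undirected graph of the states seen and transitions inspected. A root adds a component to this graph unless it is a coincidence. Any other vertex leaves the number of components unchanged unless it is a coincidence, and then it lowers the number by at most one. So the final number of components is at least the number of trees minus the number of coincidences. The event in (b) therefore requires three coincidences. Q.E.D.

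Fix positive integers $d$ and $t$. For $x\in Q^d$, let $P^s_M(x)$ be the distribution of $x\cdot w$ in $M$ for uniform $w\in\Sigma^s$. Let $\pi_M$ be the average of $P_M^t(x)$ over all $x\in Q^d$. The next lemma shows that $d$ walks driven by a common input forget where they started. Its first step is an entropy argument familiar from random walks on groups [9].

**Lemma 10** *For a random dfa $M$ and an independent uniform $z\in Q^d$,*

$$\mathbb E\,\|P^t_M(z)-\pi_M\|\le\eta,\qquad\text{where }\ \eta=\sqrt{\frac{2d\ln n}{t}}+\frac{3d^2(t+1)^2}{n}.$$

*Proof.* Fix $M$ and $x\in Q^d$, and let $w\in\Sigma^t$ be uniform. Consider the mutual information, in nats, between the letter $w_i$ and the tuple $x\cdot w$, given the earlier letters. By the chain rule, its sum over $i$ is the entropy of $x\cdot w$, which is at most $d\ln n$. Put $y=x\cdot w_1\cdots w_{i-1}$ and $s=t-i$. By Pinsker's inequality, the $i$th term is at least

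$$\tfrac12\,\mathbb E\,\|P_M^{s}(y\cdot0)-P_M^{s}(y\cdot1)\|^2 .$$

Now average over random $M$ and uniform $x$. For some fixed $i$,

$$\mathbb E\,\|P_M^{s}(y\cdot0)-P_M^{s}(y\cdot1)\|\le\sqrt{2d\ln n/t}. \tag{1}$$

We generate $M$ in a second way. Take a random dfa $M^\circ$ and independent uniform tuples $x,z,z'$, and compute $y$ in $M^\circ$. If the $di$ states visited are distinct, obtain $M$ by redirecting the transitions out of $y$ so that $y\cdot0=z$ and $y\cdot1=z'$. Otherwise let $M=M^\circ$. Only uninspected transitions are resampled, so $M$ is a random dfa independent of $x$ and $w$. Also $y$ is the same in both dfas. Thus (1) applies.

The distance between $P_M^s(z)$ and $P_{M^\circ}^s(z)$ is at most the probability that a walk from $z$ in $M^\circ$, on a uniform string of length $s$, meets a coordinate of $y$. By Lemma 9(a), its expectation is at most $d^2(t+1)^2/n$. The same bound holds for $z'$, and for the probability that the $di$ states are not distinct. With (1), this gives

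$$\mathbb E\,\|P^s_{M^\circ}(z)-P^s_{M^\circ}(z')\|\le\eta .$$

Further steps of a Markov chain do not increase the distance, so we may replace $s$ by $t$. Averaging over $z'$ and using convexity proves the lemma. Q.E.D.

To simulate automata that are not reversible, we must allow two walks to meet. A *merged forest* is a pattern obtained from a forest by identifying a leaf of one tree with a vertex of another tree.

Let $\Gamma$ be a merged forest with $N$ vertices and $c$ components, and hence $N-c$ edges. A random pair $(\varphi,M)$ *plants* $\Gamma$ if two conditions hold for every injective map $\varphi_0$ from its vertices to $Q$. First, $\Pr[\varphi=\varphi_0]=n^{-N}$. Second, given $\varphi=\varphi_0$, the dfa $M$ is uniform among those in which $\varphi_0$ is a copy.

A given injective map is a copy in a random dfa with probability $n^{c-N}$. So for any property $\mathcal E$ of pairs $(\varphi,M)$,

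$$\Pr[\varphi\text{ is injective and }\mathcal E]=n^{-c}\,\mathbb E\big[\text{number of injective copies satisfying }\mathcal E\big], \tag{2}$$

where the expectation is over a random dfa.

**Lemma 11** *Suppose $(\varphi,M)$ plants $\Gamma$, and let $a$ be a vertex of $\Gamma$.*

*(a) Let $B$ assign a set of states to every dfa, with mean size at most $\beta n$ on a random dfa. Then*
$$\Pr[\varphi\text{ is injective and }\varphi(a)\in B(M)]\le64N^3\sqrt\beta .$$

*(b) Let $R$ assign a set of at least $n/10$ states to every dfa. If $a$ is the root of a tree not involved in the identification, then*
$$\Pr[\varphi\text{ is injective and }\varphi(a)\notin R(M)]\le9/10 .$$

*Proof.* (a) In a random dfa, let $Z_q$ count the copies of $\Gamma$ that send $a$ to $q$. By (2) and the Cauchy–Schwarz inequality, the probability is at most

$$n^{-c}\,(\beta n)^{1/2}\Big(\mathbb E\sum_q Z_q^2\Big)^{1/2}.$$

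Let $\Gamma'$ be the forest from which $\Gamma$ was made. It has $N+1$ vertices and $c+1$ trees. The sum $\sum_qZ_q^2$ counts the copies of two disjoint replicas of $\Gamma'$ that satisfy three equalities: the identification in each replica, and agreement of the two replicas at $a$. These equalities lower the number of components by three. By Lemma 9(b),

$$\mathbb E\sum_qZ_q^2\le n^{2c+2}\big((2N+2)^2/n\big)^3 .$$

The probability is therefore at most $(2N+2)^3\sqrt\beta\le64N^3\sqrt\beta$.

(b) A copy of $\Gamma$ is determined by the image of $a$ and a copy of the other $c-1$ components. There are at most $9n/10$ images outside $R(M)$. The expected number of injective copies of the other components is at most $n^{c-1}$. Now apply (2). Q.E.D.

### 4.2 Transition surgery

Fix $n$, $k$ and $\mathcal C$ as in Theorem 6. Put $\Delta=n/k^{200}$, so that $\Delta\ge k\ge\log n$.

*A common entrance.*

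The members of $\mathcal C$ may look far from random near their start states. We first find a fixed set of strings that leads past this region.

**Lemma 12** *There are a class $\mathcal C'\subseteq\mathcal C$ of density at least $e^{-30\Delta}$ and a set $W$ of at most $n^9$ strings, each of length at most $n$, such that in every member of $\mathcal C'$ the strings of $W$ lead from the start state to at least $n/10$ different states.*

*Proof.* Let $K=\lceil20\Delta\rceil$. Call a dfa *expanding* if every set of $\sigma$ states with $K\le\sigma\le n/10$, together with its successors, has more than $1.1\sigma$ members. With $\tau=\lfloor1.1\sigma\rfloor$, a random dfa violates this at size $\sigma$ with probability at most

$$\binom n\tau2^\tau(\tau/n)^{2\sigma}\le\Big((2e)^{1.1}(1.1\sigma/n)^{0.9}\Big)^\sigma\le0.9^\sigma .$$

The sum over $\sigma\ge K$ is at most $10e^{-2\Delta}$. So the expanding members of $\mathcal C$ have density at least $e^{-\Delta}/2$.

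Since $\mathcal C$ is full, breadth-first search in each of these dfas finds a prefix-closed set of $K$ strings that lead to distinct states. There are at most $4^K$ prefix-closed sets of this size. So one of them, $W_0$, is shared by a class $\mathcal C'$ of density at least $e^{-\Delta}4^{-K}/2\ge e^{-30\Delta}$.

Let $W$ contain the strings of $W_0$ and their extensions by at most $\lceil\log_{1.1}n\rceil$ letters. Expansion shows that $W$ reaches at least $n/10$ states. The bounds on size and length hold for large $n$. Q.E.D.

*The nearest member.*

The *row* of a state consists of its two transitions and its acceptance bit. For each dfa $M$, fix a member $M'$ of $\mathcal C'$ that differs from it in as few rows as possible. Let $B(M)$ be the set of states whose rows differ. Let $R(M)$ be the set of states reached by $W$ in $M'$.

Changing one row of $M$ changes $|B(M)|$ by at most one, and the rows of a random dfa are independent. If $\mu$ is the mean of $|B(M)|$, the bounded differences inequality [12] gives

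$$e^{-30\Delta}\le\Pr[\,|B(M)|=0\,]\le e^{-2\mu^2/n}.$$

Hence $\mu\le\beta n$ with $\beta=4k^{-100}$.

*Stations.*

Let $d=2k+1$, $g=12k^2$ and $t=k^7$. A *program* is a string $\zeta\in\Sigma^g$. We arrange $r=\binom d2+1+g$ *stations* in a ring and number them modulo $r$. Each station has an *operation*, which is a map from $\{1,\dots,d\}$ to itself.

1. For each transposition there is a station with that operation. Station 0 is one of these.
2. There is one *merge station*. Its operation sends 1 to 2 and fixes everything else.
3. There are $g$ *program stations*. The operation of the $e$th exchanges 1 and 2 if $\zeta_e=1$, and is the identity otherwise.

Let $f_{j,1}$ be the operation of station $j$, and let $f_{j,0}$ be the identity. With these parameters, $r=O(k^2)$, and Lemma 10 holds with $\eta=O(k^{-5/2})$.

*Wiring.*

Take a random dfa $M^\circ$. Independently for each station $j$, choose uniform $x^j\in Q^d$ and $w^j\in\Sigma^t$, and let $y^j=x^j\cdot w^j$ in $M^\circ$. The coordinates of the tuples $y^j$ are the *station states*.

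Independently for each $j$ and each letter $b$, choose a uniform $z^{j,b}\in Q^d$. Then choose $v^{j,b}$ uniformly among the strings of length $t$ that take $z^{j,b}$ to $y^{j+1}$ in $M^\circ$. If there is no such string, let $v^{j,b}=0^t$. Nothing so far depends on $\zeta$.

If the $rd$ station states are distinct, obtain $M$ from $M^\circ$ by setting

$$y^j_i\cdot b=z^{j,b}_{f_{j,b}(i)}\qquad\text{for all }j,\ i,\ b. \tag{3}$$

Otherwise let $M=M^\circ$.

**Lemma 13** *For each program $\zeta$, the following hold together with probability at least $1/20$.*

*(i) The $rd(t+1)$ states visited in $M^\circ$ by the walks from the $x^j$ along the $w^j$ are distinct and lie outside $B(M)$. Also $x_1^0\in R(M)$.*

*(ii) For all $j$ and $b$, the string $v^{j,b}$ takes $z^{j,b}$ to $y^{j+1}$ in $M^\circ$. The states visited before $y^{j+1}$ is reached are not station states, and lie outside $B(M)$.*

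*(iii) The tuple $y^0$ contains both an accepting and a rejecting state of $M^\circ$.*

*Proof.* For (i), condition on the strings $w^j$. Form a forest with a path labelled $w^j$ for each coordinate $x^j_i$, and an isolated vertex for each coordinate $z_i^{j,b}$. It has $N=rd(t+3)=O(k^{10})$ vertices, and the experiment produces its random copy $\varphi$ in $M^\circ$.

Add the edges described by (3), and call the result $\Gamma$. All the maps $f_{j,b}$ are permutations except the merge, which sends just two points to the same place. So $\Gamma$ is a merged forest.

Given an injective $\varphi$, the dfa $M^\circ$ is uniform subject to the edges of the paths. The new edges leave the ends of the paths, so (3) overwrites none of the path edges. Hence $M$ is uniform subject to the edges of $\Gamma$. With Lemma 9(a), this shows that $(\varphi,M)$ plants $\Gamma$. Station 0 is not the merge station, so Lemma 11(b) applies to $x^0_1$. By Lemmas 9 and 11, condition (i) fails with probability at most

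$$N^2/n+64N^4\sqrt\beta+9/10=9/10+o(1).$$

For (ii), fix $j$ and $b$. The condition for this pair depends only on $M^\circ$, the tuples $y$ and $z$, and $v^{j,b}$. Consider a modified experiment in which $v^{j,b}$ is an independent uniform string, and $y^{j+1}$ is defined to be $z^{j,b}\cdot v^{j,b}$ in $M^\circ$.

Condition on $M^\circ$, all the tuples $z$, and the other tuples $y$. Then $y^{j+1}$ has distribution $\pi_{M^\circ}$ in the original experiment and $P^t_{M^\circ}(z^{j,b})$ in the modified one. Given $y^{j+1}$ as well, $v^{j,b}$ has the same distribution in both. By Lemma 10, the probabilities of failure in the two experiments differ by at most $\eta$.

In the modified experiment, condition on the strings $w$ and on $v^{j,b}$. Change $\Gamma$ so that the $d$ paths ending at station $j+1$ are labelled $v^{j,b}$ and begin at the vertices for $z^{j,b}$. Since $j+1\ne j$, this creates no directed cycle. The vertex entered by the merge is still the only one with two incoming edges. These edges come from different trees: if $j+1$ is the merge station, this is because $f_{j,b}$ is a permutation, and otherwise it is unchanged from $\Gamma$.

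So the new pattern is a merged forest with at most $N$ vertices, and the argument above shows that it is planted. If its copy is injective, the walks along $v^{j,b}$ meet no station state before their ends. Applying Lemma 11(a) to their $dt$ earlier vertices and summing over $j$ and $b$, we find that (ii) fails with probability at most

$$2r\big(\eta+N^2/n+64\,dt\,N^3\sqrt\beta\big)=o(1).$$

Finally, the acceptance bits of $M^\circ$ are independent of $y^0$. So the probability that the coordinates of $y^0$ are distinct and (iii) fails is at most $2^{1-d}$. The total probability of failure is at most $9/10+o(1)$. Q.E.D.

*Fixing the strings.*

A *lap* is a string of the form

$$b_0\,v^{0,b_0}\;b_1\,v^{1,b_1}\cdots b_{r-1}\,v^{r-1,b_{r-1}} .$$

In the *idle lap* all the letters $b_i$ are 0. In the *lap for station $j$* only $b_j$ is 1.

Suppose (i), (ii) and (iii) hold. Neither the rewiring nor the passage from $M$ to $M'$ changes a transition used by the walks in (i) and (ii). Also $M$ and $M'$ agree on the rows of the station states. So in $M'$ the string $bv^{j,b}$ takes $y^j_i$ to $y^{j+1}_{f_{j,b}(i)}$.

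Put $q_i=y_i^0$. For some $\rho\in W$ and some indices $i^+$ and $i^-$, the following then hold in $M'$.

1. The string $\rho w^0$ leads from the start state to $q_1$.
2. The idle lap fixes each $q_i$, and the lap for station $j$ takes $q_i$ to $q_{f_{j,1}(i)}$.
3. The state $q_{i^+}$ accepts and the state $q_{i^-}$ rejects.

Given the strings $w^0$ and $v^{j,b}$, and given $\rho,i^+,i^-$, say that $\zeta$ is *realized* if some member of $\mathcal C$ has states $q_1,\dots,q_d$ with these three properties.

The distribution of the strings does not depend on $\zeta$, and there are at most $n^9d^2$ choices of $\rho,i^+,i^-$. By Lemma 13 and averaging, we can fix all of these objects so that the set $Z$ of realized programs satisfies

$$|Z|\ge\frac{2^g}{20\,n^9d^2}>2^ge^{-g/8}\ge\sum_{i<g/4}\binom gi .$$

The middle inequality uses $g\ge12\log^2n$, and the last is Hoeffding's inequality.

Sauer's lemma [13] states that a subset of $\Sigma^g$ with more than $\sum_{i<s}\binom gi$ members takes all $2^s$ values on some set of $s$ coordinates. So there are $g/4=3k^2$ program stations whose bits can be prescribed arbitrarily by a realized program. Call these stations *free*.

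*Proof of Theorem 6.*

We describe strings of laps by their effect on the index $i$ of the current state $q_i$. For distinct indices $a$ and $a'$, a product of at most two transpositions takes $(a,a')$ to $(1,2)$. Conjugate the merge, or the operation of a program station $e$, by this product, padding with idle laps. This gives two kinds of strings of five laps each, neither of which depends on $\zeta$.

- $\mathrm{move}(a,a')$ sends $a$ to $a'$ and fixes all other indices.
- $\mathrm{swap}_e(a,a')$ exchanges $a$ and $a'$ if $\zeta_e=1$, and does nothing otherwise.

Choose distinct free stations $e(a,b,a')$ and $e(a)$ for all $a,a'\in\{1,\dots,k\}$ and $b\in\Sigma$. This is possible because $2k^2+k\le3k^2$. With products denoting concatenation in a fixed order, define

$$\alpha=\rho w^0,$$

$$u_b=\prod_{a,a'}\Big(\mathrm{swap}_{e(a,b,a')}(a,d)\ \mathrm{move}(d,k+a')\Big)\ \prod_{a'}\mathrm{move}(k+a',a'),$$

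$$\omega=\prod_{a}\Big(\mathrm{swap}_{e(a)}(a,d)\ \mathrm{move}(d,k+1)\Big)\ \Big(\prod_{a\ge2}\mathrm{move}(a,1)\Big)\ \lambda .$$

Here $a$ and $a'$ range over $\{1,\dots,k\}$, and $\lambda$ consists of two laps that take $(k+1,1)$ to $(i^+,i^-)$.

Now let $A\in\mathcal D_k$. Choose a realized program in which $\zeta_{e(a,b,a')}=1$ exactly when $A$ goes from $a$ to $a'$ on $b$, and $\zeta_{e(a)}=1$ exactly when $a$ is an accepting state of $A$. Consider a member of $\mathcal C$ that realizes it.

After $\alpha$, the index is 1. Suppose the index is $a\le k$ when $u_b$ begins, and $A$ goes from $a$ to $a'$ on $b$. Only one factor of the first product affects the index, and that factor carries it through $d$ to $k+a'$. The second product returns it to $a'$. So the index follows the state of $A$.

Finally, $\omega$ takes an accepting state of $A$ to $k+1$ and then to $i^+$. It takes a rejecting state to 1 and then to $i^-$. Hence $\gamma(x)$ is accepted exactly when $A$ accepts $x$.

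The string $\alpha$ has length at most $n+t\le2n$. Each of the others has $O(k^2)$ laps, and so has length $O(k^{11})\le n$. The strings $u_0$ and $u_1$ have equal length, and they are distinct because some $A$ accepts 0 and rejects 1. Q.E.D.

## 5 Comments

The density in Theorems 4 and 5 cannot be lowered to $e^{-Cn}$ for every constant $C$. Rename the states so that the start state is $n$, and consider the dfas with the following properties.

1. The transitions from the start state form a complete binary tree of a fixed size between $n/10$ and $n/4$, on states greater than $n/2$.
2. Every state $q$ that is not an internal node of the tree has both successors at most $\lceil q/2\rceil$.
3. State 1 rejects.

Each node of the tree other than the root can be chosen in at least $n/4$ ways. So this full class has at least $2^{n-1}(n!/4^n)^2$ members, and density at least $(4e)^{-2n}/2$. Every string of length at least $2\log n+1$ leads to the rejecting sink 1. Each language thus has $O(n^2)$ strings, and is learned by conjecturing the set of counterexamples seen so far. We do not know whether full classes of density $e^{-cn}$ must be hard when $c$ is a small constant. The exponent 200 has not been optimized.

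The theorems also limit the value of prior information. Suppose that, before making any query, the learner is told $n^{1-\epsilon}$ arbitrary bits about the target. Among the dfas with at least $n/10$ reachable states, those that produce the most common message form a dense family. So the lower bounds persist.

Theorem 6 does not refer to queries, and it applies to other models of passive learning. Replacing each example $x$ by $\gamma(x)$ turns a distribution-free *pac* learner for a dense family into one for all dfas, given the code as advice. The cryptographic hardness results of [10] therefore hold for every dense family, provided their assumptions are taken against polynomial-size circuits.

Two limits of the results should be noted. Tractability here means deciding inclusion, and we make no claim about hypotheses for which only equivalence is easy to decide. Also, the adversary chooses its counterexamples with knowledge of the target. When experiments are allowed [1], or the choice of counterexample is constrained [4], the lower bounds no longer apply.
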